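# The Behavior of Newton's Method from a Common Starting Point on Two Equivalent Systems from Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point on the central path of a linear program solves both the log-barrier optimality conditions and the perturbed optimality conditions. For nondegenerate problems, Newton's method is known to have a much larger sphere of convergence on the second system, but that comparison gives it an accurate dual starting point. We ask what happens when undamped Newton's method receives the same primal point $x$ on both systems, with dual slacks $z_i=\mu/x_i$ on the second. For nondegenerate problems we show that, as $\mu\to0$, the radius of convergence among positive points has order $\mu$ for the barrier system. For the perturbed system it is $\kappa\sqrt\mu+O(\mu)$, with an explicit $\kappa$, if the optimal tableau has a negative entry, and it is bounded away from zero otherwise. On the positive part of a small fixed ball, the barrier method succeeds from a fraction $\Theta(\mu^{n-m})$ of the points, while the primal-dual method fails from a fraction $O(\mu)$. For problems whose dual solution is not unique, both radii have order $\mu$.

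**Key words.** Newton's method; equivalent systems; half-sphere of convergence; basin of attraction; linear programming

## 1 Introduction

Two nonlinear systems with the same solutions can lead Newton's method along very different sequences. Linear programming offers a basic example in the optimality conditions of the log-barrier subproblem and the perturbed optimality conditions. El-Bakry, Tapia, Tsuchiya, and Zhang [6] show that the Newton iterates for these systems differ. Villalobos, Tapia, and Zhang [10] measure the difference. For a nondegenerate problem, the sphere of convergence has radius of order $\mu$ for the barrier system and radius bounded away from zero for the perturbed system.

These two spheres lie in different spaces. The barrier method needs only a primal point $x$, whereas the result for the perturbed system also assumes accurate dual slacks $z$. In this paper we ask how much of the advantage remains when both methods are given the same information. We start both at $x$ and set $z_i=\mu/x_i$, the relation that makes the systems equivalent. The two methods then take the same first step.

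This is the initialization used in the experiments of [10], but the theory there does not cover it: if $x_j$ vanishes at the solution and starts much larger than $\mu$, then $\mu/x_j$ is far from the optimal slack. The experiments suggested the following.

- The barrier radius tends to zero even if only positive starting points are allowed.
- Negative components are fatal for the barrier method, but not for the primal-dual method.
- The primal-dual radius stays bounded away from zero on nondegenerate problems, and tends to zero on degenerate ones.

We prove the first statement. We prove the second near the solution of a nondegenerate problem. The nondegenerate part of the third turns out to be false in general. The radius has order $\sqrt\mu$ as soon as the optimal tableau has a negative entry. However, only a fraction $O(\mu)$ of the nearby starting points fail, so sampling is unlikely to find one. The radii are summarized below, where $z^*$ is the optimal dual slack.

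| Problem | Barrier system | Perturbed system |
|---|---|---|
| Dual solution not unique | $\Theta(\mu)$ | $\Theta(\mu)$ |
| Dual solution unique | $\mu/\max_j z_j^*+O(\mu^2)$ | at least of order $\sqrt\mu$ |
| Nondegenerate, tableau has a negative entry | $\mu/\max_j z_j^*+O(\mu^2)$ | $\kappa\sqrt\mu+O(\mu)$ |
| Nondegenerate, tableau nonnegative | $\mu/\max_j z_j^*+O(\mu^2)$ | bounded away from zero |

Convergence radii for nonlinear programs are studied by S. Wright [13] and in [11]. M. Wright [12] explains why a full barrier step can be infeasible, and Megiddo and Shub [8] study the barrier iteration near the boundary of the feasible set. Our concern is what happens after the boundary has been crossed. Introducing $z$ and initializing it from $x$ is an instance of the lifted Newton method of Albersmeyer and Diehl [2], whose analysis concerns local contraction rates. To our knowledge, neither the order $\sqrt\mu$ for this initialization nor the volume estimates have appeared before.

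Section 2 states the two iterations. Section 3 analyzes their half-spheres of convergence when the dual solution is unique. Section 4 estimates the probability of convergence and treats problems with several dual solutions. Section 5 contains concluding remarks.

## 2 Two Equivalent Formulations

Consider the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,\tag{1}$$

where $A\in R^{m\times n}$ has rank $m$, and its dual

$$\text{maximize } b^Ty\quad\text{subject to } A^Ty+z=c,\ z\ge0.\tag{2}$$

We assume throughout that both problems are strictly feasible, that $b\neq0$, and that $c\notin\operatorname{range}(A^T)$. Products, quotients, powers and square roots of vectors are componentwise, $e=(1,\dots,1)^T$, and $X=\operatorname{diag}(x)$. For $\mu>0$, the two systems are

$$F_B(x,y;\mu)\equiv\begin{bmatrix}A^Ty+\mu X^{-1}e-c\\ Ax-b\end{bmatrix}=0\tag{3}$$

and

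$$F_P(x,y,z;\mu)\equiv\begin{bmatrix}A^Ty+z-c\\ Ax-b\\ xz-\mu e\end{bmatrix}=0.\tag{4}$$

We always take full Newton steps and impose no sign restrictions on the iterates.

Let $\mathcal X=\{x:Ax=b\}$ and $\mathcal Z=\{c-A^Ty:y\in R^m\}$. In both methods the new iterate is independent of the current $y$, and the new $y^+$ is determined by $z^+=c-A^Ty^+$. We therefore suppress $y$. The Newton step for (4) is given by

$$z\,x^++x\,(z^+-z)=\mu e,\qquad (x^+,z^+)\in\mathcal X\times\mathcal Z,\tag{5}$$

and is defined exactly when this linear system has a unique solution. The Newton step for (3) is given by

$$x^+=2x-x^2z^+/\mu,\qquad (x^+,z^+)\in\mathcal X\times\mathcal Z,\tag{6}$$

and is defined exactly when $x$ has no zero component.

For $z=\mu e/x$, equations (5) and (6) coincide. From now on, starting Newton's method on (4) *at $x$* means starting it at $(x,\mu e/x)$. Its second iterate solves

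$$z^+x^{++}+x^+(z^{++}-z^+)=\mu e,\qquad (x^{++},z^{++})\in\mathcal X\times\mathcal Z.\tag{7}$$

### Central Path

Let $(x_\mu,y_\mu,z_\mu)$ be the unique solution of (4) with $x_\mu,z_\mu>0$. We use the following known facts [1, 7, 9]. As $\mu\to0$, this point converges to a strictly complementary optimal solution $(x^*,y^*,z^*)$, and

$$\|x_\mu-x^*\|+\|z_\mu-z^*\|=O(\mu).\tag{8}$$

The sets $\mathcal B=\{i:x_i^*>0\}$ and $\mathcal N=\{j:z_j^*>0\}$ partition the indices, and our assumptions make both nonempty. The vector $(e/x_\mu)_{\mathcal B}=(z_\mu-z^*)_{\mathcal B}/\mu$ lies in the range of $A_{\mathcal B}^T$. Passing to the limit, we obtain a vector $w^*$ with

$$A_{\mathcal B}^Tw^*=e/x^*_{\mathcal B}.\tag{9}$$

### Preliminaries

The dual solution is unique if and only if $\operatorname{rank}(A_{\mathcal B})=m$. The problem is *nondegenerate* if $A_{\mathcal B}$ is square and nonsingular. In that case the *optimal tableau* is $T=A_{\mathcal B}^{-1}A_{\mathcal N}$, with rows indexed by $\mathcal B$ and columns by $\mathcal N$, and $\mathcal X\times\mathcal Z$ is described by

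$$x_{\mathcal B}=x^*_{\mathcal B}-Tx_{\mathcal N},\qquad z_{\mathcal N}=z^*_{\mathcal N}+T^Tz_{\mathcal B}.\tag{10}$$

Norms are Euclidean. The letter $C$ denotes a positive constant that may change from line to line. All constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $(A,b,c)$ unless stated otherwise. "For small $\mu$" means for all $\mu$ below such a constant.

## 3 Half-Sphere of Convergence: Analysis

### 3.1 Preliminaries

We formalize the half-sphere of convergence considered numerically in [10], and then collect three lemmas.

**Definition** The *basin* $\Omega_B(\mu)$ is the set of points $x$ without zero components from which Newton's method on (3) is well-defined and converges to the central point for $\mu$. The basin $\Omega_P(\mu)$ is defined in the same way for (4).

**Definition** Let $H(\mu,r)=\{x>0:\|x-x_\mu\|<r\}$. The *radius of the half-sphere of convergence* and the *probability of convergence* for (3) are

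$$\rho_B(\mu)=\sup\{r:H(\mu,r)\subset\Omega_B(\mu)\},\qquad \pi_B(\mu,r)=\frac{\operatorname{vol}(H(\mu,r)\cap\Omega_B(\mu))}{\operatorname{vol}H(\mu,r)}.$$

The quantities $\rho_P(\mu)$ and $\pi_P(\mu,r)$ are defined in the same way for (4).

The set $H(\mu,r)$ contains the part of the ball on which $x\ge x_\mu$, so its volume is $\Theta(r^n)$. The first two lemmas are standard, and we include their short proofs.

**Lemma 3.1** *If $\|x/x_\mu-e\|\le1/4$, then $x\in\Omega_B(\mu)\cap\Omega_P(\mu)$.*

**Proof.** For a pair $(x,z)$ put $h=x/x_\mu-e$, $k=z/z_\mu-e$ and $t=\|(h,k)\|$. If $t<1$, then $x,z>0$, so step (5) is defined. It reads
$$h^++k^+=hk-kh^+-hk^+.$$
The vectors $h^+$ and $k^+$ are orthogonal, so $t^+\le\|h\|\|k\|/(1-t)$. In particular $t^+\le t^2$ when $t\le1/2$.

If $z=\mu e/x$ and $\|h\|\le1/4$, then $\|k\|\le\frac43\|h\|$ and $t\le5/12$. This proves the claim for (4). It also gives $\|h^+\|\le t^+\le\frac47\|h\|$, which proves the claim for (3) by induction. □

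**Lemma 3.2** *Let $G(v;\mu)$ be a square system that is smooth in $(v,\mu)$ on an open set. Suppose Newton's method for $G(\cdot;0)$ is well-defined from $v^0$ and converges to a root $\bar v$ with nonsingular Jacobian. Then, for all $(v,\mu)$ near $(v^0,0)$, Newton's method for $G(\cdot;\mu)$ converges from $v$ to the root $\bar v(\mu)$ given by the implicit function theorem.*

**Proof.** Near $(\bar v,0)$ the inverse Jacobian and the second derivatives are bounded. The local convergence theorem [4] gives an open ball about $\bar v$, independent of small $\mu$, from which the method converges to $\bar v(\mu)$. The sequence from $(v^0,0)$ enters this ball in finitely many steps, and these steps depend continuously on $(v,\mu)$. □

**Lemma 3.3** *Suppose the dual solution is unique. Let $U$ be a closed ball about $x^*$ on which $x_{\mathcal B}>0$. Then the vector $z^+$ in (6) extends to a smooth function of $(x,\mu)\in U\times[0,1]$. Moreover, there is $C_0\ge1$ such that, for $x\in U$ and $0<\mu\le1$,*

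$$\|z^+-z^*\|\le C_0(\mu+\|x_{\mathcal N}\|^2),\tag{11}$$

$$\|x^+_{\mathcal B}-x^*_{\mathcal B}\|\le C_0(\|x_{\mathcal B}-x^*_{\mathcal B}\|^2+\|x^+_{\mathcal N}\|).\tag{12}$$

**Proof.** Write $z^+=z^*+A^Tw$. Multiplying (6) by $A$ gives
$$(AX^2A^T)w=\mu(2Ax-b)-A_{\mathcal N}X_{\mathcal N}^2z^*_{\mathcal N}.$$
The matrix $A_{\mathcal B}X_{\mathcal B}^2A_{\mathcal B}^T$ is uniformly positive definite on $U$, and hence so is $AX^2A^T$. This proves smoothness and (11).

By (9), $z^+_{\mathcal B}/\mu-e/x^*_{\mathcal B}=A_{\mathcal B}^Tv$ for some $v$. With $h=x_{\mathcal B}-x^*_{\mathcal B}$, equation (6) gives
$$x^+_{\mathcal B}-x^*_{\mathcal B}=-h^2/x^*_{\mathcal B}-X_{\mathcal B}^2A_{\mathcal B}^Tv.$$
Multiplication by $A_{\mathcal B}$ turns the left side into $-A_{\mathcal N}x^+_{\mathcal N}$. Thus $\|v\|\le C(\|h\|^2+\|x^+_{\mathcal N}\|)$, and (12) follows. □

### 3.2 Half-Sphere of Convergence for System (3)

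The barrier iteration remains defined outside the positive orthant. To show that it fails, we must rule out a return from arbitrarily far away. The next lemma does so by finding objective levels that can only be crossed downward. It needs no nondegeneracy assumption.

**Lemma 3.4** *For each $\delta>0$ there is $\mu_\delta>0$ such that, for $\mu\le\mu_\delta$, no point $x\in\mathcal X$ with $c^Tx\le c^Tx^*-\delta$ belongs to $\Omega_B(\mu)$.*

**Proof.** Consider a step (6) from a point $x\in\mathcal X$, and put $u=xz^+/\mu$. Then $x^+-x=x(e-u)$ lies in the null space of $A$. Hence

$$c^T(x^+-x)=(z^+)^T(x^+-x)=\mu\sum_iu_i(1-u_i)\le n\mu/4.\tag{13}$$

If the step increases the objective, then $\|u\|^2\le e^Tu$, so $\|u\|\le\sqrt n$.

For an index set $I$ with complement $I^c$, let
$$S_I=\{(x,z)\in\mathcal X\times\mathcal Z:\ x_I=0,\ z_{I^c}=0\}.$$
If $S_I$ is empty, the residual $\|(x_I,z_{I^c})\|$ has a positive lower bound on $\mathcal X\times\mathcal Z$, because an affine image of this space is closed. If $S_I$ is nonempty, the distance from a point of $\mathcal X\times\mathcal Z$ to $S_I$ is at most $C$ times the residual. In this case the objective has a constant value $\gamma_I$ on $S_I$, since $c^T(x-\tilde x)=z^T(x-\tilde x)=0$ for $(x,z),(\tilde x,\tilde z)\in S_I$.

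For an increasing step, take $I=\{i:|x_i|\le|z_i^+|\}$. Since $\|u\|\le\sqrt n$, the residual of $(x,z^+)$ is at most $C\sqrt\mu$. For small $\mu$, it follows that $S_I$ is nonempty and $|c^Tx-\gamma_I|\le C\sqrt\mu$.

Choose $\gamma\in(c^Tx^*-\delta,\,c^Tx^*)$ different from the finitely many values $\gamma_I$. By (13), a step with $c^Tx\le\gamma<c^Tx^+$ would give $|\gamma-\gamma_I|\le C\sqrt\mu+n\mu/4$ for some $I$. This is impossible once $\mu$ is small enough. Therefore all iterates have objective value at most $\gamma<c^Tx_\mu$. □

**Theorem 3.5** *Suppose the dual solution is unique. There are a neighborhood $W$ of $x^*$ and a constant $r_0>0$ such that the following hold for small $\mu$.*

*(a) A point $x\in W$ without zero components belongs to $\Omega_B(\mu)$ if and only if $x^+>0$. In that case $x$ and all its iterates are positive.*

*(b) $\rho_B(\mu)=\mu/\max_jz_j^*+O(\mu^2)$.*

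*(c) $\pi_B(\mu,r)=\Theta\big((\mu/r)^{|\mathcal N|}\big)$, uniformly for $\mu\le r\le r_0$.*

**Proof.** Let
$$W=\{x:\|x_{\mathcal B}-x^*_{\mathcal B}\|\le\alpha,\ \|x_{\mathcal N}\|\le\beta\},\qquad \beta=\alpha/(2C_0).$$
Choose $\alpha\le1/(4C_0)$ so small that $W\subset U$ and, by (11), $|z_j^+-z_j^*|\le z_j^*/4$ on $W$ for $j\in\mathcal N$ and small $\mu$. From (6) and (12), a step from $x\in W$ has three properties:

1. $x_j^+\le\mu/z_j^+\le C\mu$ for $j\in\mathcal N$.
2. If $j\in\mathcal N$ and $x_j<0$, then $x_j^+\le2x_j$.
3. If $\|x^+_{\mathcal N}\|\le\beta$, then $x^+\in W$.

Denote the iterates by $(x^{(k)},z^{(k)})$, with $x^{(1)}=x^+$.

Suppose first that $x_j^+\le0$ for some $j\in\mathcal N$. By property 2, the iteration either becomes undefined or leaves $W$. At the first iterate outside $W$, properties 1 and 3 give $x^{(k)}_{\mathcal N}\le C\mu e$ and $\|x^{(k)}_{\mathcal N}\|>\beta$. Hence
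$$c^Tx^{(k)}-c^Tx^*=(z^*_{\mathcal N})^Tx^{(k)}_{\mathcal N}\le-\frac{\beta}{\sqrt n}\min_{j\in\mathcal N}z_j^*+C\mu.$$
Lemma 3.4 shows that $x\notin\Omega_B(\mu)$.

Suppose now that $x^+_{\mathcal N}>0$. Then $x>0$ by property 2, and $x^+\in W$ by properties 1 and 3. For $j\in\mathcal N$ put $u_k=x_j^{(k)}z_j^{(k+1)}/\mu$, so that $x_j^{(k+1)}=(2-u_k)x_j^{(k)}$. Property 1 gives $u_k\le z_j^{(k+1)}/z_j^{(k)}\le5/3$ for $k\ge1$, as long as the iterates lie in $W$. By induction, $x^{(k)}\in W$ and $0<x^{(k)}_{\mathcal N}\le C\mu e$ for all $k\ge1$. From (11) and (12) we then obtain
$$\|x^{(k+1)}_{\mathcal B}-x^*_{\mathcal B}\|\le\tfrac14\|x^{(k)}_{\mathcal B}-x^*_{\mathcal B}\|+C\mu,\qquad u_{k+1}=(1+O(\mu))\,u_k(2-u_k),$$
uniformly in $k\ge1$.

Let $\varepsilon=1/(8\sqrt n)$. For small $\mu$ we have $u_{k+1}\le1+\varepsilon$, the interval $[1-\varepsilon,1+\varepsilon]$ is invariant, and $u_{k+1}\ge(1+\varepsilon/2)u_k$ whenever $u_k<1-\varepsilon$. So $u_k$ eventually stays in this interval. By (8), some iterate satisfies the hypothesis of Lemma 3.1. This proves (a).

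The condition $x^+_{\mathcal N}>0$ says that $0<x_j<2\mu/z_j^+$ for $j\in\mathcal N$. When $x_{\mathcal N}=O(\mu)$, we have $z^+=z^*+O(\mu)$. Therefore $\Omega_B(\mu)\cap W$ lies between the two sets
$$\{x\in W:\ 0<x_j<(2\pm C\mu)\mu/z_j^*\ \text{ for all } j\in\mathcal N\}.$$
Since $(x_\mu)_j=\mu/z_j^*+O(\mu^2)$, this gives (b). Choose $r_0$ so that $H(\mu,r_0)\subset W$ for small $\mu$. For $\mu\le r\le r_0$, both sets meet $H(\mu,r)$ in volume $\Theta(\mu^{|\mathcal N|}r^{|\mathcal B|})$, which gives (c). □

The upper bound in [10] uses a starting point with a zero component, so it does not apply to the half-sphere. Theorem 3.5 settles that case with the exact leading constant, and it describes the basin throughout a neighborhood that does not shrink with $\mu$.

### 3.3 Half-Sphere of Convergence for System (4)

From a fixed starting point, the common first step typically has length of order $1/\mu$. The next proposition shows that the second primal-dual step cancels this excursion.

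**Proposition 3.6** *Fix $x$ without zero components. Let $\hat x$ minimize $\|X^{-1}v\|$ over $v\in\mathcal X$, and let $\hat z$ minimize $\|Xz\|$ over $z\in\mathcal Z$. If $\hat z$ has no zero component, then, as $\mu\to0$,*
$$\mu x^+\to-X^2\hat z\qquad\text{and}\qquad(x^{++},z^{++})\to(\hat x,\hat z).$$

**Proof.** The vector $\hat z\in\mathcal Z$ is characterized by $AX^2\hat z=0$, while $AX^2z^+=\mu(2Ax-b)$. Hence $z^+\to\hat z$, and (6) gives the first limit. With $q=(z^{++}-z^+)/\mu\in\operatorname{range}(A^T)$, equation (7) becomes $z^+x^{++}+(\mu x^+)q=\mu e$. The limiting system is $\hat z\,(x^{++}-X^2q)=0$. It has a unique solution, in which $x^{++}=X^2A^T(AX^2A^T)^{-1}b=\hat x$. The second limit follows by continuity. □

The vector $\hat z$ is Dikin's dual estimate [5]. The convergence in Proposition 3.6 need not be uniform in $x$, so the radius requires a separate analysis. We begin with a lower bound.

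**Theorem 3.7** *If the dual solution is unique, there is $K_1>0$ such that $\rho_P(\mu)\ge K_1\sqrt\mu$ for small $\mu$.*

**Proof.** After the first step we may write $z=z^*+\mu A^Tw$. Newton's method is invariant under affine changes of variables and constant scalings of the equations. The later iterates are therefore Newton iterates for
$$Ax=b,\qquad x_{\mathcal B}\,(A_{\mathcal B}^Tw)=e,\qquad x_{\mathcal N}\,(z^*_{\mathcal N}+\mu A_{\mathcal N}^Tw)=\mu e.$$
For $\mu=0$ this system has the root $(x^*,w^*)$. A null vector of the Jacobian there satisfies $\Delta x_{\mathcal N}=0$, $\Delta x_{\mathcal B}=-(X^*_{\mathcal B})^2A_{\mathcal B}^T\Delta w$ and $A_{\mathcal B}\Delta x_{\mathcal B}=0$, so it is zero. By Lemma 3.2, the method converges from a fixed neighborhood of $(x^*,w^*)$ for small $\mu$. The limit has $x_{\mathcal B}>0$, $z_{\mathcal N}>0$ and $xz=\mu e$, so it is the central point.

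Let $x>0$ satisfy $\|x-x^*\|\le\varepsilon\sqrt\mu$, where $\varepsilon\le1$. By (6), (11) and (12), $x^+=x^*+O(\varepsilon)$. Also, (6) gives

$$z^+_{\mathcal B}/\mu=(2x_{\mathcal B}-x^+_{\mathcal B})/x_{\mathcal B}^2.\tag{14}$$

Thus $A_{\mathcal B}^Tw^+=e/x^*_{\mathcal B}+O(\varepsilon)$, and $w^+=w^*+O(\varepsilon)$ because $A_{\mathcal B}^T$ is injective. A small fixed $\varepsilon$ and (8) complete the proof. □

For the rest of this section the problem is nondegenerate. By (6) and (10),

$$x_i^+=x_i^*+\sum_{j\in\mathcal N}T_{ij}\left(z_j^+x_j^2/\mu-2x_j\right),\qquad i\in\mathcal B.\tag{15}$$

The following lemma is the main tool. Near $x^*$, the method can fail only if one of these numbers is close to zero. Large values of either sign do no harm. For $i\in\mathcal B$, put
$$J_i=\{j\in\mathcal N:T_{ij}\ne0\},\qquad s_i(x)=\sum_{j\in J_i}x_j^2.$$

**Lemma 3.8** *For a nondegenerate problem there are $K,r_1>0$ such that the following holds for small $\mu$. If $x$ has no zero component, $\|x-x^*\|\le r_1$, and*

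$$|x_i^+|\ge K(\mu+s_i(x))\quad\text{for all } i\in\mathcal B,\tag{16}$$

*then $x\in\Omega_P(\mu)$.*

**Proof.** The Jacobian of $F_P(\cdot;0)$ is nonsingular at the optimal solution. By Lemma 3.2, it suffices to show that $(x^{++},z^{++})$ exists and lies in a certain fixed neighborhood of $(x^*,z^*)$.

Put $\eta=\mu+r_1^2+1/K$. The constants below do not depend on $K$ or $r_1$, provided $r_1$ and $\mu$ are small enough that $x\in U$ and $z^+_{\mathcal N}\ge z^*_{\mathcal N}/2$. Define $d_j=x_j^+/z_j^+$ for $j\in\mathcal N$ and $g_i=z_i^+/x_i^+$ for $i\in\mathcal B$. Using (6), (14) and $2|x_j|\le\mu+x_j^2/\mu$, we get
$$|d_j|\le C\,\frac{\mu^2+x_j^2}{\mu},\qquad |g_i|+\frac{\mu}{|x_i^+|}\le C\mu\left(1+\frac1{|x_i^+|}\right)\le C\eta.$$
If $T_{ij}\ne0$, then $x_j^2\le s_i(x)$, and (16) gives

$$|d_j|\left(|g_i|+\frac{\mu}{|x_i^+|}\right)\le C(\mu^2+x_j^2)\left(1+\frac1{|x_i^+|}\right)\le C\eta.\tag{17}$$

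Let $D=\operatorname{diag}(d)$ and $G=\operatorname{diag}(g)$. By (10), system (7) is equivalent to the following equations for $\xi=x^{++}_{\mathcal N}$ and $\Delta=z^{++}_{\mathcal B}-z^+_{\mathcal B}$:
$$\xi=\mu e/z^+_{\mathcal N}-DT^T\Delta,\qquad \Delta=\mu e/x^+_{\mathcal B}-G(x^*_{\mathcal B}-T\xi).$$
Eliminating $\Delta$ and writing $E=DT^TG$, we obtain
$$(I+ET)\,\xi=\mu e/z^+_{\mathcal N}-DT^T(\mu e/x^+_{\mathcal B})+Ex^*_{\mathcal B}.$$
By (17), both $E$ and the right side have norm at most $C\eta$. For small $\eta$ the solution is unique and satisfies $\|\xi\|+\|\Delta\|\le C\eta$. Together with (10) and (11), this gives $\|x^{++}-x^*\|+\|z^{++}-z^*\|\le C\eta$. It remains to take $K$ large and $r_1$ small. □

If $T$ has a negative entry, define

$$\kappa=\min\left\{\sqrt{\frac{x_i^*}{|T_{ij}|\,z_j^*}}\ :\ T_{ij}<0\right\}.\tag{18}$$

**Lemma 3.9** *Suppose the problem is nondegenerate and $T$ has a negative entry. For small $\mu$ there is a starting point $x\ge x_\mu$ with $\|x-x_\mu\|=\kappa\sqrt\mu+O(\mu)$ from which the second Newton step on (4) is undefined.*

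**Proof.** We prescribe the first iterate and then solve for the starting point. Let $(i,j)$ attain the minimum in (18), and put $\tau=x_i^*/|T_{ij}|=\kappa^2z_j^*$. For $t\in[\tau/2,2\tau]$, let $\tilde x(t)\in\mathcal X$ have $\tilde x_j=-t$ and $\tilde x_l=0$ for $l\in\mathcal N\setminus\{j\}$. Then $\tilde x_l(t)=x_l^*+tT_{lj}$ for $l\in\mathcal B$, and $\tilde x_i(\tau)=0$.

Set $x_{\mathcal B}=(x_\mu)_{\mathcal B}$, and let $\tilde z(t)\in\mathcal Z$ be determined by $\tilde z_{\mathcal B}=\mu(2x_{\mathcal B}-\tilde x_{\mathcal B})/x_{\mathcal B}^2$. Then $\tilde z=z^*+O(\mu)$. Finally, set
$$x_l=\frac{\mu+\sqrt{\mu^2-\mu\tilde x_l\tilde z_l}}{\tilde z_l},\qquad l\in\mathcal N.$$
Substitution in (6) shows that $(x^+,z^+)=(\tilde x,\tilde z)$. Moreover, $x\ge x_\mu$ and
$$\|x-x_\mu\|=\sqrt{\mu t/z_j^*}+O(\mu).$$
It remains to find $t=\tau+O(\mu)$ at which the Jacobian at $(\tilde x,\tilde z)$ is singular.

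If $\tilde x_{\mathcal B}(\tau)$ has at least two zero components, then $\tilde x(\tau)$ has fewer than $m$ nonzero components. Hence $\tilde XA^T\Delta y=0$ for some $\Delta y\ne0$, and the Jacobian is singular at $t=\tau$.

Otherwise, consider the homogeneous form of (7). It forces $\Delta x_l=0$ for $l\in\mathcal N\setminus\{j\}$, and by (10) it reduces to
$$\tilde z_j\Delta x_j-t\sum_{l\in\mathcal B}T_{lj}\Delta z_l=0,\qquad -\tilde z_lT_{lj}\Delta x_j+\tilde x_l\Delta z_l=0\quad(l\in\mathcal B).$$
Its determinant is continuous in $t$ and equals $z_j^*\prod_{l\in\mathcal B}\tilde x_l(t)+O(\mu)$, uniformly in $t$. The product has a simple zero at $\tau$. So the determinant vanishes at some $t=\tau+O(\mu)$. □

**Theorem 3.10** *Suppose the problem is nondegenerate.*

*(a) If $T$ has a negative entry, then $\rho_P(\mu)=\kappa\sqrt\mu+O(\mu)$.*

*(b) If $T\ge0$, then $\rho_P(\mu)$ is bounded away from zero for small $\mu$.*

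**Proof.** In (a), Lemma 3.9 gives the upper bound. For the lower bound, let $x>0$ satisfy $\|x-x^*\|\le\theta\kappa\sqrt\mu$ with $\theta\le1$. By (18), $T_{ij}z_j^*\ge-x_i^*/\kappa^2$ for all $i\in\mathcal B$ and $j\in\mathcal N$. Then (11) and (15) give
$$x_i^+\ge(1-\theta^2)x_i^*-C\sqrt\mu,\qquad i\in\mathcal B.$$
Take $\theta^2=1-C_1\sqrt\mu$ with a sufficiently large constant $C_1$. Then $x_i^+\ge\sqrt\mu$, while the right side of (16) is $O(\mu)$. Lemma 3.8 and (8) yield $\rho_P(\mu)\ge\kappa\sqrt\mu-O(\mu)$.

In (b), we have $x_j^+\le\mu/z_j^+\le C\mu$ for $j\in\mathcal N$ on a fixed ball about $x^*$. Since $T\ge0$, equation (10) gives $x_i^+\ge x_i^*-C\mu$ for $i\in\mathcal B$. Thus (16) holds on a smaller fixed ball. □

For example, minimize $x_2$ subject to $x_1-x_2=1$ and $x\ge0$. Then $\rho_B(\mu)=\mu+O(\mu^2)$ and $\rho_P(\mu)=\sqrt\mu+O(\mu)$. With the constraint $x_1+x_2=1$ instead, the formula for $\rho_B$ is unchanged, but $\rho_P$ stays bounded away from zero.

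## 4 Probability of Convergence

The radius is determined by the nearest point of failure. We now measure how common failure is.

### 4.1 Nondegenerate Problems

**Theorem 4.1** *For a nondegenerate problem there are $r_0,K_2>0$ such that, for small $\mu$ and every $r\in(0,r_0]$,*
$$\pi_P(\mu,r)\ge1-K_2\mu.$$

**Proof.** Take $r_0\le r_1/2$. By Lemma 3.8, it suffices to show for each $i\in\mathcal B$ that the set
$$E_i=\{x\in H(\mu,r):|x_i^+|<K(\mu+s_i(x))\}$$
has volume $O(\mu r^n)$. By (15),
$$f(x)\equiv\mu x_i^+=\mu x_i^*+\sum_{l\in J_i}T_{il}\,(z_l^+x_l^2-2\mu x_l).$$
There is $a_1>0$ such that $f(x)\ge\mu x_i^*/2$ whenever $x_l\le a_1\sqrt\mu$ for all $l\in J_i$. For small $\mu$, such points are not in $E_i$. Thus each $x\in E_i$ has an index $j\in J_i$ with

$$x_j=\max_{l\in J_i}x_l>a_1\sqrt\mu.\tag{19}$$

Fix $j$ and all coordinates other than $x_j$. The values of $x_j$ for which $x\in H(\mu,r)$ and (19) holds form an interval $I$. Since $(x_\mu)_j=O(\mu)\le x_j/2$ on $I$, we have $I\subset(0,2r)$.

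By Lemma 3.3 the derivatives of $z^+$ are bounded. So on $I$, using (19),
$$\frac{\partial f}{\partial x_j}=2T_{ij}z_j^+x_j+O(\mu+x_j^2)=2T_{ij}z_j^+x_j+O(x_j^2).$$
If $r_0$ is small, this derivative has constant sign on $I$ and modulus at least $a_2x_j$, for a constant $a_2>0$.

At the points of $I$ that correspond to $E_i$, (19) also gives $|f|\le C\mu x_j^2$. Within $I\cap[a,2a]$, these points therefore occupy length at most $C\mu a^2/(a_2a)$. Summing over $a=r,r/2,r/4,\dots$ gives total length $O(\mu r)$. Integrating over the other coordinates and summing over $j$, we obtain $\operatorname{vol}E_i=O(\mu r^n)$. □

Fix a small $r$ and choose $x$ uniformly from $H(\mu,r)$. By Theorems 3.5 and 4.1, with probability $1-O(\mu)$ the common first step leaves the positive orthant, the barrier method fails to converge to the central point, and the primal-dual method converges to it.

The next theorem shows that the order $\mu$ in Theorem 4.1 cannot be improved uniformly in $r$. It also shows that failure at distance of order $\sqrt\mu$ can occur without any singular Jacobian.

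**Theorem 4.2** *Suppose the problem is nondegenerate and $T_{ij}<0$. Let $(\bar x,\bar z)$ be the basic solution for the basis $\mathcal B'=(\mathcal B\setminus\{i\})\cup\{j\}$. Assume $\bar x_l\ne0$ for $l\in\mathcal B'$ and $\bar z_l\ne0$ for $l\notin\mathcal B'$. Then there are $R,K_3>0$ such that, for small $\mu$, Newton's method on (4) converges to a root with $x_j<0$ from a fraction at least $K_3\mu$ of $H(\mu,R\sqrt\mu)$.*

**Proof.** The pair $(\bar x,\bar z)$ gives a nonsingular root of $F_P(\cdot;0)$, and $\bar x_j=x_i^*/T_{ij}<0$. By Lemma 3.2, it suffices to bring the second iterate into a fixed neighborhood of this pair.

Divide row $i$ of (7) by $\mu$, and consider the resulting linear system in the limit

$$\mu\to0,\quad x^+\to\bar x,\quad z^+\to z^*,\quad z_i^+/\mu\to2/x_i^*,\quad x_i^+/\mu\to1/\bar z_i.\tag{20}$$

The limiting rows other than $i$ and $j$ say that $z_l^{++}=0$ for $l\in\mathcal B\setminus\{i\}$ and $x_l^{++}=0$ for $l\in\mathcal N\setminus\{j\}$. Hence
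$$x^{++}=x^*+\alpha(\bar x-x^*),\qquad z^{++}=z^*+\beta(\bar z-z^*)$$
for scalars $\alpha,\beta$. Row $j$ gives $\alpha=\beta$, and row $i$ gives $2(1-\alpha)+\beta=1$. The limiting system thus has the unique solution $(\bar x,\bar z)$. By continuity, it suffices that the quantities in (20) be within a fixed tolerance of their limits.

Let $\varepsilon>0$ be a small constant, and put $v=(x_i^*/(|T_{ij}|z_j^*))^{1/2}$. Fix all coordinates except $x_j$, subject to
$$\|x_{\mathcal B}-x^*_{\mathcal B}\|<\sqrt\mu,\qquad 0<x_l<\varepsilon\sqrt\mu\quad(l\in\mathcal N\setminus\{j\}).$$
Let $x_j$ range over $[\frac12v\sqrt\mu,\,2v\sqrt\mu]$. By (11) and (15),
$$x_i^+=x_i^*\left(1-\frac{x_j^2}{v^2\mu}\right)+O(\varepsilon^2+\sqrt\mu).$$
This function of $x_j$ passes from above $x_i^*/2$ to below $-x_i^*$. By (15) and Lemma 3.3, its derivative is $O(\mu^{-1/2})$. Therefore $|x_i^+-\mu/\bar z_i|<\varepsilon\mu$ on a set of values $x_j$ of length at least $\varepsilon\mu^{3/2}/C$.

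For these values, the components of $x^+$ outside $\mathcal B'$ are $O(\varepsilon^2+\sqrt\mu)$, so $x^+=\bar x+O(\varepsilon^2+\sqrt\mu)$. By (11) and (14), $z^+=z^*+O(\mu)$ and $z_i^+/\mu=2/x_i^*+O(\sqrt\mu)$. The tolerance is thus met for a fixed small $\varepsilon$ and all small $\mu$. These starting points lie in $H(\mu,R\sqrt\mu)$ for a constant $R$. Their volume is at least a constant times $\mu^{(n-1)/2}\mu^{3/2}=\mu\cdot\mu^{n/2}$. □

### 4.2 Degenerate Problems

When the dual solution is not unique, the difference in the orders of the two radii disappears. Let
$$\mathcal A=\{z_{\mathcal N}:z\in\mathcal Z,\ z_{\mathcal B}=0\}.$$
The coordinate hyperplanes cut this affine space into open *cells*. The positive cell is the relative interior of the set of optimal dual slacks. The correspondence between cells and real solutions of the central path equations, which we use below, is known; see [3].

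**Theorem 4.3** *Suppose the dual solution is not unique. There are $R,K_4>0$ such that the following hold for small $\mu$.*

*(a) $\rho_B(\mu)=\Theta(\mu)$ and $\rho_P(\mu)=\Theta(\mu)$.*

*(b) If $\mathcal A$ has a bounded cell other than the positive one, then $\pi_P(\mu,R\mu)\le1-K_4$.*

*(c) $\Omega_B(\mu)$ contains a point with a negative component within distance $R\mu$ of $x_\mu$.*

**Proof.** Every component of $x_\mu$ is at least $\mu/C$, so Lemma 3.1 gives the lower bounds in (a). For the upper bounds, let $\tilde z=z^*+\mu A^Tw^*$ and start at
$$x_{\mathcal B}=x^*_{\mathcal B},\qquad x_{\mathcal N}=2\mu e/\tilde z_{\mathcal N}.$$
This point is positive and within $O(\mu)$ of $x_\mu$. By (6) and (9), $(x^+,z^+)=(x^*,\tilde z)$. The next step on (3) is undefined because $x^*_{\mathcal N}=0$. The next step on (4) is undefined because $X^*A^T$ has rank less than $m$. This proves (a).

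For (b) and (c) we rescale the systems. After row operations we may assume
$$[A_{\mathcal B}\ A_{\mathcal N}]=\begin{bmatrix}A_1&A_2\\0&A_3\end{bmatrix},\qquad b=\begin{bmatrix}b_1\\0\end{bmatrix},$$
where $A_1$ and $A_3$ have full row rank and $A_3$ has at least one row. Substitute $x_{\mathcal N}=\mu\xi$, $z_{\mathcal B}=\mu\zeta$ and $y-y^*=(\mu\eta_1,\eta_2)$. After scaling its rows, system (4) becomes

$$\begin{aligned}
A_1^T\eta_1+\zeta&=0,& A_1x_{\mathcal B}+\mu A_2\xi&=b_1,& x_{\mathcal B}\zeta&=e,\\
\mu A_2^T\eta_1+A_3^T\eta_2+z_{\mathcal N}&=z^*_{\mathcal N},& A_3\xi&=0,& \xi z_{\mathcal N}&=e.
\end{aligned}\tag{21}$$

System (3) becomes the result of substituting $\zeta=e/x_{\mathcal B}$ and $z_{\mathcal N}=e/\xi$ in (21). These scalings preserve the Newton iterates, and both scaled systems are smooth at $\mu=0$.

At $\mu=0$ the two lines of (21) decouple. By (9), the first has a nonsingular root with $x_{\mathcal B}=x^*_{\mathcal B}$, and we start it there. The roots of the second are the pairs $(\xi,z_{\mathcal N})=(e/\bar z,\bar z)$, where $\bar z$ is a critical point of $\sum_j\log|z_j|$ on $\mathcal A=z^*_{\mathcal N}+\operatorname{range}(A_3^T)$. They are nonsingular because $\xi/\bar z>0$. Each bounded cell contains such a point, namely a maximizer.

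Given such a $\bar z$, put $u=\xi\bar z$, $v=z_{\mathcal N}/\bar z$ and $L=\{\bar z\xi:A_3\xi=0\}$. Then $e\in L$, and the second line of (21) at $\mu=0$ reads
$$u\in L,\qquad v\in e+L^\perp,\qquad uv=e.$$
Let $Q$ be the orthogonal projection onto $L$.

For (b), take $\bar z$ in a bounded cell that is not positive, and let $\sigma$ be its sign vector. Start at $u=t\sigma$ with $t>0$, which means $\xi=te/|\bar z|>0$. The first step satisfies $u^++t^2v^+=2t\sigma$, so
$$u^+=2tQ\sigma-t^2e,\qquad v^+=e+2(I-Q)\sigma/t.$$
With $q=-t^2(v^{++}-v^+)\in L^\perp$, the second step on (4) satisfies
$$(e+O(1/t))\,u^{++}+(e+O(1/t))\,q=e.$$
Thus it is defined for large $t$, and $(u^{++},v^{++})\to(e,e)$ as $t\to\infty$. Fix $t$ so large that the iteration converges to this root. By Lemma 3.2, for small $\mu$ the method converges to a root with a negative component whenever $(x_{\mathcal B},x_{\mathcal N}/\mu)$ lies in a fixed neighborhood of $(x^*_{\mathcal B},te/|\bar z|)$. For a large constant $R$, these points occupy volume at least $\mu^n/C$ in $H(\mu,R\mu)$. This proves (b).

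For (c), take $\bar z=z^*_{\mathcal N}$. It is a critical point because $A_3(x_\mu)_{\mathcal N}/\mu=0$ and $(x_\mu)_{\mathcal N}/\mu\to e/z^*_{\mathcal N}$. The space $L^\perp$ is nonzero and orthogonal to $e$. Hence some $v\in e+L^\perp$ has a negative component and no zero component. Choose $\varepsilon\in(0,1)$ with $\varepsilon v\le e$, and start at
$$u=\big(e+\sqrt{e-\varepsilon v}\,\big)/v,$$
which has a negative component. Since $2u-u^2v=\varepsilon e\in L$, the first barrier iterate is $\varepsilon e$. The later iterates are $\varepsilon_ke$, where $\varepsilon_{k+1}=\varepsilon_k(2-\varepsilon_k)\to1$. By Lemma 3.2, convergence persists for small $\mu>0$. The limit is positive, so it is the central point. □

The hypothesis of (b) holds, for instance, when $x_1+2x_2$ is minimized subject to $x_1+x_2=x_3$, $x_4=1$ and $x\ge0$. Here $\mathcal A=\{(1-y,2-y,y):y\in R\}$, and $1<y<2$ is a second bounded cell.

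By part (c) and Theorem 3.5(a), uniqueness of the dual solution is necessary and sufficient for a negative starting component to be fatal to the barrier method throughout a fixed neighborhood of $x^*$, for small $\mu$.

## 5 Conclusion

We compared undamped Newton's method on systems (3) and (4) when both start from the same primal point. For nondegenerate problems, system (4) keeps an advantage without being given any dual information. When the optimal tableau has a negative entry, its radius has order $\sqrt\mu$, against order $\mu$ for system (3). The advantage in probability is greater. On the positive part of a small fixed ball, the barrier method succeeds with probability $\Theta(\mu^{n-m})$, and the primal-dual method succeeds with probability $1-O(\mu)$. Both take the same long first step, and the second primal-dual step usually cancels it. When the dual solution is not unique, both radii have order $\mu$.

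One case is only partly resolved. If the dual solution is unique but the primal solution is not, Theorem 3.5 determines $\rho_B$, but for $\rho_P$ we have only the lower bound of Theorem 3.7. That order can be attained. Minimize $x_3$ subject to $x_1+x_2+x_3=1$ and $x\ge0$, and start at $(\frac12,\frac12,\mu+\sqrt{\mu^2+\mu})$. Then $x^+=(1,1,-1)$ and $z^+=(0,0,1)$, where the Jacobian is singular. We do not know which other orders occur in this case, or whether Theorem 4.1 extends to it.
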